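# Reinforcement Learning of Episodic Contextual MDPs from a Realizable Policy Class: The Regret Exponent 2/5

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret in episodic contextual Markov decision processes (CMDPs, or block MDPs), where $Y$ contexts are emitted by $X$ hidden states through an unknown mapping. The learner is given only a class $\Pi$ of policies that contains an optimal one. There is no class of candidate mappings, and no ergodicity, full-rank or separation condition. For fixed $X$, we give an algorithm whose regret over $N$ episodes is at most
$$\sqrt N+\min\{N,\ (YN)^{2/5},\ Y\},$$
up to factors polynomial in the number of actions, the horizon, $\log|\Pi|$ and $\log(YN)$. We also prove a lower bound with two actions and with horizon and $\log|\Pi|$ of order $\log Y$. It matches up to logarithmic factors when $N\ge Y^2$, and when $N\le Y^{3/2-\xi}$ provided $X$ is a large enough multiple of $1/\xi$. For the remaining $N$ it matches up to a further factor $Y^{O(1/X)}$. The algorithm is not computationally efficient.

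**Keywords:** Contextual Markov decision process, minimax regret, policy class, collision test, moment matching.

## 1 Introduction

An agent in reinforcement learning (RL) must find out how its environment works while it is being scored. The usual score is *cumulative regret*, the reward lost relative to an optimal policy. Regret bounds for general MDPs grow with the number of states, and they become vacuous when the states are rich observations such as sensor readings.

A CMDP describes an environment in which this richness is superficial. Each of $Y$ contexts belongs to one of $X\ll Y$ hidden states, and only the hidden state affects rewards and transitions. [Azizzadenesheli et al., 2016] asked whether an agent that does not know the mapping can have regret of the same order as one that does. Their positive answer uses ergodicity and rank conditions, under which the mapping can be recovered. If these conditions are dropped and nothing is known in advance, regret of order $\sqrt{YN}$ is unavoidable for $N\ge Y$, even with two hidden states and one step [Lee et al., 2023].

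Much later work therefore supplies a class of mappings or value functions that contains the truth. Often one has less: a class of policies, one of which is optimal. We answer the question above in this situation, for episodic problems with a fixed number of hidden states. The unknown mapping then adds a term to the $\sqrt N$ regret, and we determine how this term depends on $Y$ and $N$. The algorithm never recovers the mapping. Its average regret is already small when most contexts have not been seen even once.

## 2 Summary of Results

Let $A$ be the number of actions, $H$ the horizon, and $L=1+\log|\Pi|$.

**Theorem (Informal Results on Regret Bound).** *Fix $X$, and suppose that $\Pi$ contains an optimal policy of an episodic CMDP. Up to factors polynomial in $A$, $H$ and $\log(YN)$, Algorithm 1 has expected regret at most*
$$\sqrt{LN}+\min\{L^{3/5}(YN)^{2/5},\ LY\}.$$
*Conversely, for $X\ge k+4$, $A=2$, and $H$ and $L$ of order $\log Y$, every algorithm has worst-case regret at least*
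$$\sqrt N+\min\{N,\ (YN)^{2/5},\ Y^{2k/(2k+1)}\},$$
*up to logarithmic factors and a constant depending on $k$.*

For polylogarithmic $H$ and $L$, this gives four regimes.

| Episodes $N$ | Regret | Bound from ignoring the structure |
|---|---|---|
| $N\le Y^{2/3}$ | $N$ | $N$ |
| $Y^{2/3}\le N\le Y^{3/2}$ | $(YN)^{2/5}$ | $\min\{N,\sqrt{YN}\}$ |
| $Y^{3/2}\le N\le Y^2$ | $Y$ | $\sqrt{YN}$ |
| $N\ge Y^2$ | $\sqrt N$ | $\sqrt{YN}$ |

The first and last rows are tight for $X\ge5$. Each exponent $\log_Y N<3/2$ in the second row is tight for all sufficiently large constant $X$. The exponent in the third row is tight in the limit of large $X$.

**Remark 1.** *With the mapping known, UCBVI on the hidden MDP has regret $\mathrm{poly}(X,A,H)\sqrt N$ up to logarithms [Azar et al., 2017]. Our leading term has the same order in $N$ and depends on $Y$ only through logarithms.*

**Remark 2.** *The exponent $2/5$ arises as follows. To reach accuracy $\varepsilon$, the learner may have to find one useful option among $1/\varepsilon$ rare and costly ones. Out of $M$ costly plays, about $\varepsilon M$ use the right option. That option can be made recognizable only through repeated contexts among its own outcomes, and these stand out from other repetitions only when $(\varepsilon M)^2M\gtrsim Y^2$. Balancing $M=(Y/\varepsilon)^{2/3}$ against $\varepsilon N$ gives the rate.*

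## 3 Related Literature

For finitely many contexts, [Azizzadenesheli et al., 2016] combine spectral clustering with optimism. [Jedra et al., 2023] study optimal recovery of the mapping. [van Vuren et al., 2025] obtain regret of order $\sqrt N+Y$, with a matching lower bound, under reachability and identifiability conditions. These methods need at least $Y$ samples. The one-step problem without such conditions is the context-lumpable bandit of [Lee et al., 2023] and [Lu and Zhang, 2026].

Given a realizable class of mappings, sample complexity independent of $Y$ is possible [Du et al., 2019, Misra et al., 2020, Mhammedi et al., 2023]. Theorem 2 shows that a realizable policy class is weaker by a polynomial factor in $Y$.

Given only a policy class, importance sampling costs $A^H$ [Kearns et al., 1999]. [Sekhari et al., 2021] give a bound exponential in the rank of a time-homogeneous kernel, which can be $XH$ in our layered model. They also show that exponential dependence is necessary when the observation space is very large. [Jia et al., 2023] characterize tractability through properties of $\Pi$. [Krishnamurthy et al., 2025] obtain polynomial sample complexity in block MDPs using two kinds of resets, and [Li, 2026] studies resets to an exploratory distribution. We use ordinary episodes and bound cumulative regret.

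Several ingredients come from earlier work:

- Elimination with an exploration design over the surviving policies follows [Dudík et al., 2011]; see [Qiao et al., 2022] for MDPs. The determinant argument is standard [Abbasi-Yadkori et al., 2011].
- Our estimators are versions of tabular and doubly robust off-policy evaluation [Yin and Wang, 2020, Kallus and Uehara, 2020].
- Collision tests, and the masking of light elements by heavy ones, come from distribution testing [Batu et al., 2013, Valiant, 2011, Bhattacharya and Valiant, 2015]. Conditioning on Poisson counts follows [Canonne et al., 2018].
- The lower bound uses a combination lock [Krishnamurthy et al., 2016] and moment matching [Wu and Yang, 2019].

The main new steps are a way to change policy in mid-episode at small regret without knowing the hidden state, a collision test that tolerates the resulting large importance weights, and a construction showing that the cost of these weights is unavoidable.

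## 4 Preliminaries

An episode has layers $h=1,\dots,H$. Each layer has at most $X$ hidden states and a known set of at most $Y$ contexts. The hidden state $x_h$ emits a context $y_h\sim O_h(\cdot|x_h)$, and different hidden states have disjoint supports. The agent sees $y_h$ and takes one of $A\ge2$ actions. The law of the reward $r_h\in[0,1]$ and of the next hidden state depends only on $(h,x_h,a_h)$. The contexts therefore form an MDP.

A policy $\pi=(\pi_1,\dots,\pi_H)$ maps contexts to actions. We write:

- $z_h^\pi$ and $d_h^\pi$ for the laws of $x_h$ and $y_h$ under $\pi$;
- $P_h^\pi$ and $r_h^\pi$ for its kernel and mean reward on contexts;
- $V_h^\pi$ for its value function, $V^\pi$ for its expected return, and $V^*$ for the optimal return.

With the nonnegative Bellman gaps $g_h(y,a)=V_h^*(y)-Q_h^*(y,a)$, we have
$$\mathrm{Gap}(\pi):=V^*-V^\pi=\sum_h\sum_y d_h^\pi(y)\,g_h(y,\pi_h(y)).\tag{1}$$
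The regret $Reg_N$ is $NV^*$ minus the expected total reward of $N$ episodes.

**Assumption 1 (Realizable policy class).** *The learner knows $X,Y,A,H,N$ and a finite class $\Pi$ with $\max_{\pi\in\Pi}V^\pi=V^*$.*

The learner may play policies outside $\Pi$. Let $R^*$ be the minimax regret under Assumption 1, for the worst class with $1+\log|\Pi|\le L$.

Put $\ell=\log(2AHNXY)$. The letters $c$ and $C$ denote absolute constants. The letter $\Gamma$ denotes any quantity bounded by $(AH)^c(c\ell)^{cX}$.

## 5 Learning from a Policy Class

We add a dummy first layer with a single context and divide rewards by $H$, so that returns lie in $[0,1]$. Let $\bar\Pi$ consist of the policies whose $h$-th component, for every $h$, is the $h$-th component of some member of $\Pi$. Then $\log|\bar\Pi|\le HL$.

Put $\zeta=(2AHNXY)^{-4}$. For the analysis, modify each transition so that, with probability $X\zeta$, it leads to a uniformly random hidden state of the next layer. By coupling, this changes each return by at most $HX\zeta$ and the regret of any algorithm by at most one. We may therefore assume that
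$$z_h^\pi(x)\ge\zeta\ \text{ for all }\pi,h,x,\qquad \min_{\pi\in\Pi}\mathrm{Gap}(\pi)\le\frac1{20N}.\tag{2}$$

### 5.1 Safe Exploration

Phase $j=0,1,\dots$ has a set $S_j\subseteq\bar\Pi$ of *survivors*, with $S_j=\bar\Pi$ for $j\le0$. With $\varepsilon_j=2^{-j}$, we maintain
$$\{\pi\in\bar\Pi:\mathrm{Gap}(\pi)\le\varepsilon_j\}\subseteq S_j\subseteq\{\pi:\mathrm{Gap}(\pi)\le2\varepsilon_j\}.\tag{3}$$
The task of phase $j$ is to evaluate every survivor to accuracy $\varepsilon=\varepsilon_j/10$, while losing only $O(\varepsilon)$ per episode.

Let $\psi\circ_h\pi$ follow $\psi$ before layer $h$ and $\pi$ from layer $h$ on. A survivor $\pi$ is *$h$-compatible* with $\psi$ if $\psi\circ_h\pi\in S_{j-3}$. The learner can check this condition.

The *type* of $\pi$ at layer $h$ is the vector $(\lfloor\log_2z_h^\pi(x)\rfloor)_x$. By (2), each layer has at most $(C\ell)^X$ types. Types appear only in the analysis.

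**Lemma 1 (Switching).** *Suppose (3) holds through phase $j$, and $\psi,\pi\in S_j$ have the same type at layer $h$. Then $d_h^\psi/2\le d_h^\pi\le2d_h^\psi$, and $\pi$ is $h$-compatible with $\psi$.*

For a survivor $\psi$ and a layer $h$, we build an experiment $\mathrm{Exp}(\psi,h)$. Put $B=A+\lceil A/\varepsilon\rceil$. Run $\psi$ for $n_0=\lceil CB^2(HL+\ell)\rceil$ episodes. Let $\hat\nu$ be the sum of the empirical law of $y_h$ and the uniform law on layer $h$.

Choose $h$-compatible survivors $\pi^1,\dots,\pi^{B-A}$ greedily. The policy $\pi^{i+1}$ maximizes
$$\sum_y\frac{\hat\nu(y)}{1+c_i(y,\pi_h(y))},\qquad c_i(y,a)=\#\{i'\le i:\pi_h^{i'}(y)=a\}.$$
The experiment follows $\psi$ up to layer $h$. With probability $A/B$ it then takes a uniform action and continues arbitrarily. Otherwise it continues with a uniformly chosen $\pi^i$. Its action probabilities at layer $h$ are known:
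$$p_{\psi,h}(a|y)=\frac{1+c_{B-A}(y,a)}{B}\ge\frac1B.$$

**Lemma 2 (Design).** *Suppose (3) holds through phase $j$ and $B\le N$. A run of $\mathrm{Exp}(\psi,h)$ has expected regret at most $17\varepsilon_j$. With probability at least $1-N^{-2}$, every survivor $\pi$ that is $h$-compatible with $\psi$ satisfies*
$$\sum_y\frac{d_h^\psi(y)+1/Y}{p_{\psi,h}(\pi_h(y)|y)}\le\kappa:=CA\ell.\tag{4}$$

### 5.2 Evaluation Method

The algorithm keeps a *basis* $\Psi\subseteq S_j$. Its size will be at most $G:=H(C\ell)^{X+1}$. A survivor $\pi$ is *covered* if, for every $h$,
$$(z_h^\pi)^\top\Big(\zeta^2I+\sum_\psi z_h^\psi(z_h^\psi)^\top\Big)^{-1}z_h^\pi\le1,\tag{5}$$
where the sum is over those $\psi\in\Psi$ that have the same type as $\pi$ at layer $h$.

For a sufficiently large absolute constant $c$, set
$$n=(G\kappa)^c\cdot\begin{cases}Y^{2/3}\varepsilon^{-5/3},&\varepsilon\ge Y^{-1/2},\\ Y\varepsilon^{-1}+\varepsilon^{-2},&\varepsilon<Y^{-1/2}.\end{cases}\tag{6}$$

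A *batch* contains the following independent data for each $\psi\in\Psi$ and each $h$:

- $\mathrm{Poisson}(n)$ runs of $\mathrm{Exp}(\psi,h)$, from which we keep only the transition $(y,a,r,y')$ at layer $h$;
- $\mathrm{Poisson}(n)$ *plain* runs of $\psi$, from which we keep only the context at layer $h$.

A *trial* draws three independent batches, shared by all survivors. For each survivor $\pi$, it either rejects $\pi$, or accepts it and returns an estimate.

**The empirical model.** In the first batch, let $n_h(y)$ count the transitions from $(y,\pi_h(y))$. Call $y$ *known* if $n_h(y)\ge2H$. Let $\hat P_h(\cdot|y)$ and $\hat r_h(y)$ be the empirical averages for known $y$, and zero otherwise. With $f_{H+1}=U_{H+1}=0$ and $\hat d_1=d_1^\pi$, define
$$f_h=\hat r_h+\hat P_hf_{h+1},\qquad \hat d_{h+1}=\hat d_h\hat P_h,$$
$$U_h=e_h+\hat P_hU_{h+1},\qquad e_h(y)=\min\Big\{1,\sqrt{\frac{4H\ell}{1+n_h(y)}}\Big\}.$$

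**The case $\varepsilon<Y^{-1/2}$.** Put $v_h=\sum_{y\text{ known}}\hat d_h(y)^2/n_h(y)$. Accept $\pi$, with estimate $f_1$, if
$$\sum_h\sum_{y\text{ unknown}}\hat d_h(y)\le\varepsilon/2\qquad\text{and}\qquad\sum_hv_h\le\varepsilon^2/40.$$

**The case $\varepsilon\ge Y^{-1/2}$.** Here the empirical model may miss too much mass. We guess how to express $d_h^\pi$ through the basis, and then test the guess.

A *certificate* gives, for each $h$, a nonempty set $\Psi_h\subseteq\Psi$ of policies with which $\pi$ is $h$-compatible, and coefficients $\alpha_{h,\psi}\in[-1,1]\cap\zeta\mathbb Z$. At $h=1$ we take a single policy with coefficient one. Put
$$\nu_h=\sum_{\psi\in\Psi_h}\alpha_{h,\psi}d_h^\psi,\qquad \Delta_h=\nu_{h-1}P_{h-1}^\pi-\nu_h\quad(h\ge2).$$

The certificate assigns weights $W$ to some of the samples in a batch:

- a transition of $\mathrm{Exp}(\psi,h)$ with $\psi\in\Psi_h$ and $a=\pi_h(y)$ gets weight $\alpha_{h,\psi}/p_{\psi,h}(a|y)$;
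- a plain context at layer $h\ge2$ from $\psi\in\Psi_h$ gets weight $-\alpha_{h,\psi}$.

The *pool* at layer $h\ge2$ consists of the endpoints $y'$ of the weighted transitions from layer $h-1$, together with the weighted plain contexts at layer $h$.

In the second batch, let $m_y$ be the number of occurrences of $y$ in this pool. Split them at random into $\lfloor m_y/2\rfloor$ disjoint pairs. Let $\xi_i$ be the product of the two weights in pair $i$, and sum over all pairs at all contexts:
$$T_h=\sum_i(\theta\xi_i+\theta^2\xi_i^2),\qquad\theta=(16nBG^2\kappa)^{-1/2}.$$
Accept $\pi$ if some certificate satisfies, for every $h\ge2$,
$$T_h\le300H\qquad\text{and}\qquad\sum_y(1+m_y)U_h(y)^2\le CH^4\ell G\kappa Y.\tag{7}$$
Fix one such certificate. On the third batch, return
$$\hat J=\frac1n\Big(\sum_{\text{transitions}}W\,(r+f_{h+1}(y'))+\sum_{\text{plain contexts}}W\,f_h(y)\Big),$$
where each sum runs over the weighted samples of all layers.

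**Lemma 3 (Trial).** *Suppose (3) holds through phase $j$, (4) holds for all experiments of the basis, $|\Psi|\le G$ and $n\le N$. For every survivor $\pi$:*

1. *The probability that $\pi$ is accepted with an error larger than $\varepsilon$ is at most $1/10$.*
2. *If $\pi$ is covered, it is accepted with probability at least $9/10$.*

### 5.3 Guarantee on Regret

**Algorithm 1** (Elimination with safe switching). For $j=0,1,\dots$, until $N$ episodes have been used:

1. If $n>N$, play one survivor for all remaining episodes. Otherwise let $\Psi$ consist of one arbitrary survivor.
2. Build $\mathrm{Exp}(\psi,h)$ for the newest $\psi\in\Psi$ and all $h$.
3. Run $t=\lceil C(HL+\ell)\rceil$ independent trials.
4. If some survivor is accepted in fewer than $2t/3$ trials, add one such survivor to $\Psi$ and return to step 2.
5. Otherwise let $\hat V^\pi$ be the median of the accepted estimates, and set
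$$S_{j+1}=\{\pi\in S_j:\hat V^\pi\ge\max_{\pi'\in S_j}\hat V^{\pi'}-\tfrac34\varepsilon_j\}.$$

**Theorem 1 (Regret Upper Bound).** *On every episodic CMDP satisfying Assumption 1, Algorithm 1 has*
$$Reg_N\le(AH)^c(c\ell)^{cX}\Big(\sqrt{LN}+\min\{L^{3/5}(YN)^{2/5},\ LY\}\Big).$$

## 6 Hard CMDPs

### 6.1 Construction

Fix $k\ge1$. Constants $c_k$ and $C_k$ depend only on $k$. Put
$$H=\lceil\log_2Y\rceil+1,\qquad M=\Big\lfloor c_kH^{-3}\min\{N,\ (YN)^{2/5},\ Y^{2k/(2k+1)}\}\Big\rfloor,$$
$$K=\lfloor N/M\rfloor,\qquad J=20MH,\qquad \rho=H^2,\qquad g=\frac1{4H(2^k-1)},$$
where $c_k$ is sufficiently small. The construction is needed only when $M\ge40$ and $K\le Y$.

An instance has a *needle* $b\in[K]$ and a *key* $\sigma=(\sigma_2,\dots,\sigma_H)\in\{0,1\}^{H-1}$. The first context is uniform on $[K]$. The needle forms one hidden state, and the other first contexts form a second. Each later layer has $k+4$ hidden states: *idle*, *noise*, *good*, *dud*, and $1,\dots,k$.

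At layer one, the *safe* action pays $g$ and leads to idle. The *risky* action pays nothing. It draws the next state from $q_1$ at the needle, and from $q_0$ elsewhere. Both laws give noise probability $1-1/(2H)$. For $1\le s\le k$,
$$q_0(s)=2g\binom ks,\qquad q_1(s)=(1+(-1)^s)\,q_0(s),\qquad q_0(\text{good})=0,\qquad q_1(\text{good})=2g.$$
Afterwards the hidden state stays the same, except that good becomes dud whenever $a_h\ne\sigma_h$. The only further reward is one, paid at layer $H$ if the state is good and $a_H=\sigma_H$.

The optimal policy is risky exactly at $b$ and then plays $\sigma$. A wrong first action has Bellman gap $g$. Let $\Pi$ consist of these $K2^{H-1}$ policies.

Idle emits one dedicated context. Every other state at layer $h\ge2$ chooses one of $J$ *cells* uniformly, and then a uniform *label* from its own set of labels in that cell. The context is the pair of cell and label. The label sets are disjoint, and their sizes are
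$$\rho\ \text{ for noise},\qquad \Lambda\ \text{ for good and for dud},\qquad n_s=\frac\Lambda s\binom ks\ \text{ for state }s.$$
Here $\Lambda$ is the largest multiple of $k!$ with $J(\rho+(2^k+2)\Lambda)<Y$. Thus
$$\omega:=k\rho/\Lambda\le C_kH^3M/Y,$$
and $\omega$ is smaller than any prescribed constant if $c_k$ is small enough. The division of labels into these sets is uniformly random, independently for every cell of every layer.

Noise produces frequent repetitions that mask those of the other states. The sizes $n_s$ make $q_0(s)/n_s=2gs/\Lambda$ linear in $s$. As a result, a needle episode and an ordinary episode look almost the same in their collisions with ordinary episodes.

### 6.2 Guarantee on Regret

Let $\mathbb P_0$ be the model in which every risky action uses $q_0$. Let $\mathbb P_{b,\sigma}$ be the instance above with its final reward suppressed. Both laws are averaged over the divisions of labels.

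For a partial transcript, form the bipartite graph that joins each risky episode to the cells it has visited. A *needle episode* is a risky episode with first context $b$.

**Lemma 4 (Likelihood of Collisions).** *Suppose this graph is a forest with at most $H$ episodes in each component. Then the likelihood ratio of $\mathbb P_{b,\sigma}$ to $\mathbb P_0$ is a product with one factor per component. The factor equals one if the component has no needle episode. It lies within $1\pm4\omega^k$ if the component has one, and within $1\pm4\omega$ in every case.*

**Theorem 2 (Regret Lower Bound).** *Let $k\ge1$, $X\ge k+4$, $A\ge2$, $Y\ge2$, $H\ge\lceil\log_2Y\rceil+1$ and $L\ge2+2\log Y$. For every $N\ge1$,*
$$R^*\ge c_k\Big(\sqrt N+(\log Y)^{-4}\min\{N,\ (YN)^{2/5},\ Y^{2k/(2k+1)}\}\Big).$$

Theorems 1 and 2, together with the trivial bound $HN$, give the following.

**Corollary 1.** *Fix $k$, $X\ge k+4$ and $A\ge2$. Let $H$ and $L$ satisfy the conditions of Theorem 2 and be polylogarithmic in $Y$. Up to factors polylogarithmic in $YN$,*
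$$R^*\asymp\sqrt N+\min\{N,\ (YN)^{2/5},\ Y\}$$
*whenever $N\le Y^{(3k-1)/(2k+1)}$ or $N\ge Y^2$. For the other values of $N$, the two sides differ by at most a further factor $Y^{1/(2k+1)}$.*

## 7 Conclusion

In an episodic CMDP with a fixed number of hidden states, a realizable policy class suffices for $\sqrt N$ regret whose leading term depends only logarithmically on $Y$. The additional cost of the unknown mapping grows as $(YN)^{2/5}$ and levels off at no more than $Y$, up to the factors stated in Theorem 1.

For a given $X$, we have not determined the exact level between $Y^{1-O(1/X)}$ and $Y$. We also leave open polynomial dependence on $X$, the best dependence on $L$, and an efficient implementation. The switching lemma uses realizability, so classes without an optimal policy require another idea. We make no claim about learning without episodes.

## Supplementary

### Proof of Lemma 1

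Equal types mean that $z_h^\psi(x)$ and $z_h^\pi(x)$ are within a factor two for every $x$. Multiplying by the emission probabilities gives the first claim.

Both $\psi\circ_h\pi$ and $\pi$ use the same kernels from layer $h$ on, so $d_i^{\psi\circ_h\pi}\le2d_i^\pi$ for $i\ge h$. Since the gaps in (1) are nonnegative,
$$\mathrm{Gap}(\psi\circ_h\pi)\le\mathrm{Gap}(\psi)+2\,\mathrm{Gap}(\pi)\le6\varepsilon_j\le\varepsilon_{j-3}.$$
By (3), $\psi\circ_h\pi\in S_{j-3}$. □

### Proof of Lemma 2

Except with probability $A/B\le\varepsilon$, the experiment plays a member of $S_{j-3}$, whose gap is at most $16\varepsilon_j$. This proves the regret claim.

Each greedy step increases by one the counter $c_i(y,a)$ that it is charged for. Hence the $B-A$ successive maxima sum to at most
$$\sum_y\hat\nu(y)\,A(1+\log B)=2A(1+\log B).$$
The maxima are nonincreasing and $B\le2(B-A)$. Every compatible $\pi$ therefore satisfies
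$$\sum_y\frac{\hat\nu(y)}{p_{\psi,h}(\pi_h(y)|y)}\le4A(1+\log B).$$

It remains to replace the empirical law by $d_h^\psi$. The function $y\mapsto1/p_{\psi,h}(\pi_h(y)|y)$ takes values in $[1,B]$. It belongs to a fixed family of at most $|\bar\Pi|^B$ functions. For each of them, the Chernoff bound shows that the empirical mean is below half the true mean with probability at most $e^{-n_0/(8B)}$. A union bound gives (4). □

### A Collision Inequality

**Lemma 5.** *Let the $m_y$ be independent Poisson variables with means $\mu_y$. Given the counts, let the weights be independent and lie in $[-B,B]$. Suppose that each weight at $y$ has mean $w_y$ and second moment $s_y$. Form $T=\sum_i(\theta\xi_i+\theta^2\xi_i^2)$ as in Section 5.2, with $0<\theta\le1/(2B^2)$. For every $u>0$, with probability at least $1-e^{-u}$,*
$$\sum_y\frac{\mu_y^2w_y^2}{1+\mu_y}\le\frac{C(T+u)}\theta.\tag{8}$$
*Moreover, with $\Sigma=\sum_y\mu_ys_y^2$,*
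$$\mathbb E|T|\le\theta\sum_y\mu_yw_y^2+\theta\sqrt\Sigma+\theta^2\Sigma.\tag{9}$$

*Proof.* A product $\xi_i$ at $y$ has mean $w_y^2$ and second moment $s_y^2$. Given the counts, the products are independent. Bounding $\mathbb E|\sum_i\xi_i|$ by the conditional mean plus the conditional standard deviation gives (9).

For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$. Therefore
$$\mathbb E[e^{-T}\mid\text{counts}]\le\exp\Big(-\sum_y\theta w_y^2\lfloor m_y/2\rfloor\Big).$$
For $m\sim\mathrm{Poisson}(\mu)$ and $a\in[0,1]$, we claim that
$$\mathbb Ee^{-a\lfloor m/2\rfloor}\le\exp\big(-ca\mu^2/(1+\mu)\big).$$
If $\mu\le4$, the left side is at most $1-(1-e^{-a})\mathbb P(m\ge2)\le1-ae^{-4}\mu^2/4$. If $\mu>4$, use $\lfloor m/2\rfloor\ge(m-1)/2$ to bound it by $\exp(a/2-\mu(1-e^{-a/2}))\le e^{-a\mu/4}$.

Apply the claim with $a=\theta w_y^2$ and multiply over $y$. Markov's inequality gives (8). □

### Proof of Lemma 3

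Fix $\pi$, and write $d_h=d_h^\pi$ and $V_h=V_h^\pi$.

Given the counts $n_h(y)$, all outcomes in the first batch are independent. The conditional mean $\bar P_h$ of $\hat P_h$ is $P_h^\pi$ with the unknown rows set to zero. Different layers use different episodes. Thus the conditional mean of a product of successive $\hat P_h$ is entrywise at most the corresponding product of true kernels. In particular, $\mathbb E[\hat d_h\mid\text{counts}]\le d_h$.

Put $b_h(y)=1/(1+n_h(y))$. For a Poisson count of mean $\lambda$, this has expectation at most $1/\lambda$.

If $\pi$ is covered, then each layer has a basis policy $\psi$ of the same type as $\pi$. Otherwise (5) would fail, since $\|z_h^\pi\|_2\ge X^{-1/2}>\zeta$. The count $n_h(y)$ has mean at least $n\,d_h^\psi(y)\,p_{\psi,h}(\pi_h(y)|y)$. Lemma 1 and (4) then give, for covered $\pi$,
$$\sum_yd_h(y)\,\mathbb Eb_h(y)\le\frac{2\kappa Y}n,\qquad\sum_yd_h(y)^2\,\mathbb Eb_h(y)\le\frac{4\kappa}n.\tag{10}$$

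#### Accuracy when $\varepsilon<Y^{-1/2}$

Telescoping gives
$$f_1-V^\pi=\sum_h\langle\hat d_h,\ \hat r_h+\hat P_hV_{h+1}-V_h\rangle.$$
On acceptance, the unknown contexts contribute at most $\varepsilon/2$ in absolute value.

Given the counts, the contributions of the known contexts are martingale differences in $h$, with conditional variances at most $v_h$. Stop this martingale before the running sum of the $v_h$ exceeds $\varepsilon^2/40$. On acceptance it is never stopped. By Chebyshev's inequality, the stopped martingale exceeds $\varepsilon/2$ in absolute value with probability at most $1/10$.

#### Acceptance when $\varepsilon<Y^{-1/2}$

An unknown context has $2Hb_h(y)\ge1$. By (10), the total unknown mass has expectation at most $4H^2\kappa Y/n$.

To bound $v_h$, condition on the counts. For $y'$ in layer $h$ and $i<h$, put $\chi_i^{y'}=\bar P_{i+1}\cdots\bar P_{h-1}\mathbf 1_{y'}$. Then
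$$\hat d_h(y')-\mathbb E\hat d_h(y')=\sum_{i<h}\hat d_i(\hat P_i-\bar P_i)\chi_i^{y'}.$$
The terms are orthogonal. Since $0\le\chi_i^{y'}\le1$, the $i$-th term has second moment at most
$$\mathbb E\sum_{y\text{ known}}\frac{\hat d_i(y)^2}{n_i(y)}\,(\bar P_i\chi_i^{y'})(y).$$
As $\sum_{y'}\chi_i^{y'}\le1$, we obtain $\sum_{y'}\mathrm{Var}\,\hat d_h(y')\le\sum_{i<h}\mathbb Ev_i$.

A known context has $1/n_h(y)\le\min\{2b_h(y),1/(2H)\}$. Hence
$$\mathbb Ev_h\le2\sum_yd_h(y)^2b_h(y)+\frac1{2H}\sum_{i<h}\mathbb Ev_i.$$
Sum over $h$, absorb the last term, and average over the counts. By (10), $\mathbb E\sum_hv_h\le16H\kappa/n$. Markov's inequality and (6) show that both acceptance conditions hold with probability at least $9/10$.

#### Accuracy when $\varepsilon\ge Y^{-1/2}$

Here $Y^{2/3}\ge\varepsilon^{-4/3}$ and $B\le3A/\varepsilon$. Thus $n\ge B^3$, and $\theta\le1/(2B^2)$.

For a fixed certificate, the pool at layer $h$ is a superposition of independent marked Poisson processes. After random pairing, it satisfies the hypotheses of Lemma 5. The choice of weights and (4) give
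$$\mu_yw_y=n\Delta_h(y),\qquad\sum_y\mu_ys_y\le2nG\kappa.\tag{11}$$

There are at most $(2/\zeta+2)^{2G}$ weighted pools per layer. Take $u=CG\ell$. Each of the following events has probability at least $0.99$.

- Inequality (8) holds for all pools.
- We have $\mu_y\le2m_y+8u$ for all pools and contexts. This follows from $\mathbb P(m_y\le\mu_y/2)\le e^{-\mu_y/8}$.
- We have $|f_h-V_h|\le U_h$ everywhere. Indeed, Hoeffding's inequality gives $|\hat r_h+\hat P_hV_{h+1}-V_h|\le e_h$ at all known contexts, and $e_h=1$ at the unknown ones. Backward induction gives the claim.

Suppose these events hold, and take a certificate satisfying (7). By Cauchy–Schwarz, (8) and (11),
$$|\langle\Delta_h,V_h-f_h\rangle|^2\le\frac1{n^2}\Big(\sum_y\frac{\mu_y^2w_y^2}{1+\mu_y}\Big)\Big(\sum_y(1+\mu_y)U_h(y)^2\Big)\le\frac C{n^2}\cdot\frac u\theta\cdot uH^4\ell G\kappa Y.$$
The right side is at most $(G\kappa)^{O(1)}Y\varepsilon^{-1/2}n^{-3/2}$. By (6), it is at most $\varepsilon^2/(4H^2)$.

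Next, $\langle\nu_h,V_h\rangle=\langle\nu_h,r_h^\pi\rangle+\langle\nu_{h+1}+\Delta_{h+1},V_{h+1}\rangle$ and $\nu_1=d_1$. Therefore
$$V^\pi=\sum_h\langle\nu_h,r_h^\pi\rangle+\sum_{h\ge2}\langle\Delta_h,V_h\rangle.$$
Given the first two batches, the mean of $\hat J$ is the same expression with $f_h$ in place of $V_h$. Its bias is thus at most $\varepsilon/2$.

By (4), the conditional variance of $\hat J$ is at most $2HG\kappa/n\le\varepsilon^2/400$. Chebyshev's inequality adds a failure probability of $0.01$. This proves the first claim.

#### Acceptance when $\varepsilon\ge Y^{-1/2}$

For $h\ge2$, let $\Psi_h$ consist of the basis policies with the same type as $\pi$ at layer $h$. By Lemma 1, this choice is allowed.

The left side of (5) is the least value of $\|\alpha\|_2^2+\|v\|_2^2$ among the representations
$$z_h^\pi=\sum_{\psi\in\Psi_h}\alpha_\psi z_h^\psi+\zeta v.$$
Take a minimizing $\alpha$, and round it toward zero to multiples of $\zeta$. The resulting certificate satisfies $\|\nu_h-d_h\|_1\le(\sqrt X+G)\zeta$. Thus $\|\Delta_h\|_1\le2(\sqrt X+G)\zeta$. Since $B,G\le n\le N$,
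$$\sum_y\mu_yw_y^2\le nB\|\Delta_h\|_1\le1.$$

Now use the factor-two comparisons of Lemma 1, at layers $h-1$ and $h$. They give
$$\tfrac12nd_h(y)\le\mu_y\le4nGd_h(y),\qquad\mu_y\,\mathbb E[\,|W|\mid y]\le4nGd_h(y).$$
The lower bound on $\mu_y$ comes from the plain runs. For the last inequality, the importance weight cancels the action probability.

It follows that $\mathbb E[\,|W|\mid y]\le8G$, and so $s_y\le8GB$. This saves a factor of $B$ over the trivial bound $B^2$, and the saving is what produces the exponent $2/5$.

By (11), $\Sigma\le16nBG^2\kappa=\theta^{-2}$. Then (9) gives $\mathbb E|T_h|\le3$. The first condition in (7) therefore holds at all layers with probability at least $0.99$.

For the second condition, Jensen's inequality gives
$$U_h^2\le H\sum_{i\ge h}\hat P_h\cdots\hat P_{i-1}e_i^2.$$
Using (10), we get $\mathbb E\langle d_h,U_h^2\rangle\le8H^3\ell\kappa Y/n$. The batches are independent and $U_h\le H$, so
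$$\mathbb E\sum_y(1+m_y)U_h(y)^2\le H^2Y+32H^3\ell G\kappa Y.$$
Markov's inequality and a union bound over layers complete the proof. □

### Proof of Theorem 1

**Failure probability.** Call one execution of steps 2–4 a round. By Lemma 3, Hoeffding's inequality and a union bound over $\bar\Pi$, a round has both of the following properties with probability at least $1-N^{-2}$:

- every covered survivor is accepted at least $2t/3$ times;
- every survivor has fewer than $t/3$ accepted estimates with error above $\varepsilon$.

At most $N+1$ rounds and $N+1$ designs are started. Their failures contribute $O(1)$ to the expected regret. We assume from now on that none fails.

**Size of the basis.** A policy added in step 4 is not covered. It violates (5) at some layer, so adding it at least doubles the determinant of the matrix for that layer and its type.

This determinant can grow by a factor of at most $(1+(N+1)/\zeta^2)^X$. It can therefore double only $O(X\ell)$ times. There are at most $H(C\ell)^X$ pairs of a layer and a type. Hence $|\Psi|\le G$ throughout, if the constant in $G$ is large enough.

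**The invariant.** At step 5, every median is within $\varepsilon_j/10$ of the true value.

A policy with gap at most $\varepsilon_j/2$ lies in $S_j$, and its estimate is at least $V^*-0.6\varepsilon_j$. No estimate exceeds $V^*+0.1\varepsilon_j$, so this policy survives.

Since $n\le N$, we have $\varepsilon_j\ge1/N$. By (2), $S_j$ contains a policy with gap at most $0.05\varepsilon_j$. Every member of $S_{j+1}$ therefore has gap at most
$$(0.05+0.1+0.75+0.1)\,\varepsilon_j=2\varepsilon_{j+1}.$$
This proves (3) for phase $j+1$.

**Overall regret.** Phase $j$ builds at most $GH$ designs and runs at most $Gt$ trials. Each trial uses at most $6GHn$ episodes in expectation. Each episode has expected regret at most $17\varepsilon_j$. By (6), the regret of the phase is at most
$$\Gamma L\Big(\min\{(Y/\varepsilon_j)^{2/3},\ Y\}+1/\varepsilon_j\Big).$$
The same bound covers a phase with $n>N$.

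There are $O(\ell)$ phases. For any $\tau>0$, those with $\varepsilon_j<\tau$ cost at most $17N\tau$ in total. Thus
$$Reg_N\le O(1)+17N\tau+\Gamma L\Big(\min\{(Y/\tau)^{2/3},\ Y\}+1/\tau\Big).$$
The choice $\tau=\sqrt{L/N}$ gives $\Gamma(\sqrt{LN}+LY)$. The choice
$$\tau=\max\big\{\sqrt{L/N},\ (LY^{2/3}/N)^{3/5}\big\}$$
gives $\Gamma(\sqrt{LN}+L^{3/5}(YN)^{2/5})$. Undoing the scaling of rewards costs a factor $H$. □

### Proof of Lemma 4

The probabilities of the learner's actions, of the first contexts and of the cells cancel in the likelihood ratio. We may therefore treat them as fixed.

The *pattern* of a transcript partitions the visits to each cell according to equality of labels. Given the pattern, the labels in a cell are a uniformly random injection under both laws. So only the probability of the pattern matters. It factors over components, and a component without a needle episode has the same factor under both laws.

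Fix a component, with observed pattern $\varpi$. For any pattern $\varpi'$, let $\mathrm{rk}(\varpi')$ be the number of visits minus the number of blocks. Let $F(\varpi')$ be the probability that all the equalities in $\varpi'$ hold, with further equalities allowed. We write $F_0$ and $F_1$ for its values under $\mathbb P_0$ and $\mathbb P_{b,\sigma}$.

**Clusters.** The equalities in $\varpi'$ link episodes into clusters, and $F(\varpi')$ is a product over these clusters. Since the graph is a forest, a cluster of $i+1$ episodes has exactly $i$ independent equalities. Every label set has size at least $\rho$, so the factor of this cluster is at most $\rho^{-i}$.

For the equalities to hold, all episodes in the cluster must have entered the same hidden state at layer two. The contribution of noise is the same under both laws. For $i\ge1$, the other states together contribute at most
$$\frac1{2H}(k/\Lambda)^i=\frac1{2H}\,\omega^i\rho^{-i}$$
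under either law. This also bounds the difference between the two factors. For $i=0$, both factors equal one.

If the cluster contains exactly one needle episode, the difference is
$$2g\,\mathbf 1\{i=0\}+\sum_{s=1}^k(q_1(s)-q_0(s))\Big(\frac{q_0(s)}{n_s}\Big)^i=2g\Big(\frac{2g}\Lambda\Big)^i\sum_{s=0}^k(-1)^s\binom ks s^i.$$
This is a $k$-th finite difference, so it vanishes for $i<k$.

Put $\gamma=\omega^k$ if the component has exactly one needle episode, and $\gamma=\omega$ otherwise. There are at most $H$ clusters, so
$$|F_1(\varpi')-F_0(\varpi')|\le\tfrac12\gamma\,\rho^{-\mathrm{rk}(\varpi')}.\tag{12}$$

**Exact patterns.** Möbius inversion over the coarsenings of $\varpi$ gives
$$\mathbb P(\varpi)=\sum_{\varpi'\ge\varpi}\mathrm{Möb}(\varpi,\varpi')\,F(\varpi').$$
On the lattice of partitions of $d$ objects, the absolute Möbius values have rank generating function $\prod_{i<d}(1+ix)$ [Stanley, 2012].

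Let $d_{\mathsf c}$ be the number of blocks of $\varpi$ in cell $\mathsf c$. Two episodes share at most one cell, so $\sum_{\mathsf c}\binom{d_{\mathsf c}}2\le H^2/2=\rho/2$. By (12),
$$|\mathbb P_{b,\sigma}(\varpi)-\mathbb P_0(\varpi)|\le\tfrac12\gamma\,\rho^{-\mathrm{rk}(\varpi)}\prod_{\mathsf c}\prod_{i<d_{\mathsf c}}(1+i/\rho)\le\gamma\,\rho^{-\mathrm{rk}(\varpi)}.$$
On the other hand, the event that every episode of the component is noise gives
$$\mathbb P_0(\varpi)\ge\Big(1-\frac1{2H}\Big)^H\rho^{-\mathrm{rk}(\varpi)}\prod_{\mathsf c}\prod_{i<d_{\mathsf c}}(1-i/\rho)\ge\tfrac14\,\rho^{-\mathrm{rk}(\varpi)}.$$
Dividing proves the lemma. □

### Proof of Theorem 2

Extra actions can be duplicates and extra layers can be idle. So it suffices to treat $A=2$ and the horizon of Section 6.1.

Two-armed Bernoulli bandits have minimax regret at least $c\sqrt N$ [Auer et al., 2002]. They are CMDPs with a realizable class of two policies. This gives the first term of the theorem.

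The same bound gives the second term if $M<40$. It also does so if $K>Y$, since then $N>MY\ge M^2$. We may thus assume $M\ge40$ and $K\le Y$. For small $c_k$, we also have $K\ge100$ and $M\le Y/100$. The class of Section 6.1 satisfies $1+\log|\Pi|\le2+2\log Y$.

**Stopping.** Put $m=\lceil20M/K\rceil$, so that $m\le M/4$. Fix a learner. Stop its transcript *normally* at the end of episode $N$, or when it takes its $(M+1)$-st risky action. Stop it *abnormally* if, by then, one of the following occurs.

1. It takes its $(m+1)$-st risky action at $b$.
2. A drawn cell would create a cycle, or a component with more than $H$ episodes. We stop before showing the label.
3. A risky episode completes the key $\sigma$. We stop before showing the reward.

No final reward is paid before the stop. The stopped transcript therefore has the same law in the true instance, averaged over divisions of labels, as under $\mathbb P_{b,\sigma}$.

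Draw $(b,\sigma)$ uniformly. Under $\mathbb P_0$, the learner's behavior is independent of this pair. Event 1 then has probability at most $(M+1)/(K(m+1))\le1/10$. Event 3 has probability at most $M2^{-(H-1)}\le1/100$.

For event 2, draw the cells of $M$ risky episodes in advance, without revealing them. The expected number of cycles is at most
$$\sum_{i\ge2}M^i(HJ)^iJ^{-2i}=\sum_{i\ge2}20^{-i}<\frac1{100}.$$
A component with more than $H$ episodes contains a tree on $H+1$ episodes in which adjacent episodes share a cell. By removing leaves one at a time, a given such tree occurs with probability at most $(H/J)^H$. Cayley's formula bounds the total probability by
$$\binom M{H+1}(H+1)^{H-1}(H/J)^H\le eM(e/20)^H\le\frac1{100}.$$
Thus, under $\mathbb P_0$, an abnormal stop has probability at most $0.13$.

**Information.** Fix $(b,\sigma)$, and apply the chain rule to the relative entropy $\mathrm{KL}(\mathbb P_0\|\mathbb P_{b,\sigma})$ of the stopped transcripts. Only the steps that reveal a label contribute.

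Such a step extends one component or merges two. The ratio of its predictive probabilities is the new factor in Lemma 4 divided by at most two old factors. Bounding relative entropy by the $\chi^2$ divergence, the step contributes:

- zero, if the resulting component has no needle episode;
- at most $C\omega^{2k}$, if it has exactly one;
- at most $C\omega^2$, if it has several.

At most $mH$ episodes lie in components with a needle episode. These account for at most $mH^2$ label steps.

At a step made from such a component, the fresh cell hits another such component with probability at most $mH/J$. The expected number of merges between two such components is therefore at most $2m^2H^3/J$. Each final component with several needle episodes requires one of these merges, and accounts for at most $H^2$ steps. Consequently,
$$\mathrm{KL}\le C\omega^{2k}mH^2+C\omega^2m^2H^5/J.$$

Substitute $\omega\le C_kH^3M/Y$ and $J=20MH$. Use $m\le M$ in the first term, and $m\le1+40M^2/N$ in the second. This gives
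$$\mathrm{KL}\le C_k\Big(H^{6k+2}\frac{M^{2k+1}}{Y^{2k}}+H^{10}\frac{M^5}{N^2Y^2}+H^{10}\frac M{Y^2}\Big).$$
By the definition of $M$, this is at most $1/50$ when $c_k$ is small enough. For the last term, we use $M\le c_kY$ and the boundedness of $H^{10}/Y$.

Pinsker's inequality bounds the total variation distance by $1/10$. Hence, in a random true instance, the stop is normal with probability at least $0.77$.

**Regret.** The number of episodes that start at $b$ is binomial with mean $N/K\ge M$. By Chebyshev's inequality, it is at least $M/2$ with probability at least $1-4/M\ge0.9$.

Suppose this happens and the stop is normal. There are two cases.

- The learner took $M+1$ risky actions. Then at least $M-m$ of them were away from $b$.
- The learner completed all $N$ episodes. Then it took the safe action at $b$ at least $M/2-m$ times.

In either case it took at least $M/4$ actions with Bellman gap $g$. Expected regret equals the expected sum of the Bellman gaps of the actions taken. Averaged over the instances, it is therefore at least
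$$0.6\cdot g\cdot\frac M4\ \ge\ c_kH^{-4}\min\{N,\ (YN)^{2/5},\ Y^{2k/(2k+1)}\},$$
after adjusting $c_k$. Some instance attains this average. □
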